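\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{1_{\{#1\}}}

\begin{document}

\title{A Square-Root Law for the Optimality Gap of Age-Difference Scheduling with Many Identical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sources with Bernoulli packet arrivals and one-packet buffers. They share $d$ channels, each of which succeeds with probability $p$. The age-difference policy serves the sources whose packets would lower the Age of Information (AoI) the most. Singhal, Kavitha and Shankar showed that it is near optimal when the horizon is fixed and $p\to0$. For long horizons, the guarantees in the literature are constant factors.

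We prove that if the sources have a common arrival probability $q$, then the long-run average AoI of this policy is within a factor $1+C(N^{-1/2}+d/N)$ of the optimum. The constant $C$ is absolute, and $p$ and $q$ are arbitrary. The rate $N^{-1/2}$ is exact: when $p$, $d$ and the load $Nq/(pd)>1$ are fixed, the relative gap is $\Theta(N^{-1/2})$. At a fixed load below one it is $O(1/N)$. For unequal arrival probabilities our bound has one more term, proportional to the spread of the mean inter-arrival times, and we show that this term cannot be dropped.
\end{abstract}

\section{Introduction}
A monitor that tracks many sources over a few channels must decide, in every slot, whose update to collect. The quality of its information is measured by the age of information (AoI), the time since the newest received update was generated \cite{kaul}. When updates arrive at random, the packet waiting at a source also has an age. Delivering the packet lowers the AoI by the difference of the two ages, which we call its \emph{gain}. The age-difference policy $\pi^\Delta$ transmits the $d$ packets of largest gain. It needs neither the arrival probabilities nor the success probability $p$.

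Singhal, Kavitha and Shankar \cite{source} formulated this problem as a Markov Decision Process (MDP) with horizon $T$ and bounded the loss of $\pi^\Delta$ by a multiple of $p^2$. Their constants grow geometrically with $T$, so for a fixed $p$ the bound says nothing about the long-run average. Their simulations, all with identical sources, suggest that the policy is good for every $p$. We prove this for large networks of identical sources, and we find the exact order of the loss at constant overload.

The difficult regime is the one in which the total arrival rate exceeds the capacity by a constant factor. A good policy must then discard a fixed fraction of the packets, namely those with gain below a certain threshold, and deliver the others almost at once. The policy $\pi^\Delta$ is not told this threshold, and the packets above it form a critically loaded queue. Moreover, a late delivery brings its source back to the queue early, so a backlog tends to reproduce itself one cycle later. Our main step is to show that this feedback is a contraction.

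\noindent\textbf{Related work:}
For one channel, $\pi^\Delta$ is the Max-Weight policy of Kadota and Modiano \cite{km} with equal weights and equal success probabilities. They guarantee a factor $4$, in a model that also allows unequal weights and channels. The same factor is obtained for Bernoulli arrivals and several channels in \cite{zk}, and a factor $3$ for a randomised policy in a continuous-time model in \cite{saurav}. The rule also appears in \cite{chen,ttm}, where it is shown to be optimal for one step.

Optimality is known in some regimes without the difficulty described above. Serving the oldest source is optimal on one channel when arrivals are synchronised \cite{suk}. Round robin is asymptotically optimal on a reliable channel when the arrival probabilities stay fixed as $N$ grows \cite{jiang}. The Whittle policy is analysed in \cite{maatouk} when fresh packets are always available and $d$ is proportional to $N$. General gap bounds for restless bandits, such as \cite{zf,ggy}, also take $d$ proportional to $N$ and keep the dynamics of each arm fixed. They do not cover a fixed $d$ with $q$ of order $1/N$.

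Our lower bound on the optimal cost is a Lagrangian bound in the sense of Whittle \cite{whittle}. Its threshold form comes from the single-source problems solved in \cite{hsu,sun}. We use steady-state drift arguments of the kind developed in \cite{es}. The comparison policy in the proof of Theorem~\ref{thm2} is in the spirit of \cite{kr}, where a small state-dependent change in admissions removes a square-root loss from a queue.

\noindent\textbf{Contributions:} All results concern long horizons.
\begin{enumerate}[(a)]
\item For identical sources, $\pi^\Delta$ is within a factor $1+C(N^{-1/2}+d/N)$ of optimal, uniformly in the arrival and success probabilities. The bound extends to unequal arrival probabilities with one additional term (Theorem~\ref{thm1}).
\item For identical sources with $p$, $d$ and the load fixed, the relative gap is $\Theta(N^{-1/2})$ above load one and $O(1/N)$ below it (Theorem~\ref{thm2}). This is the gap to the true optimum of the MDP.
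\item With widely unequal arrival probabilities, $\pi^\Delta$ need not be asymptotically optimal (Theorem~\ref{thm3}).
\end{enumerate}

\section{Problem Definition}
The model is that of \cite{source}. There are $N$ sources and $d\le N$ channels. At the start of each slot, source $n$ receives a packet with probability $q_n\in(0,1]$, and this packet overwrites any packet in its buffer. At most $d$ sources then transmit, and each transmission succeeds with probability $p\in(0,1]$. All these events are independent.

\noindent\textbf{Age of Information (AoI):}
In slot $t$, let $H_n(t)\ge1$ be the age of the newest packet of source $n$ received by the destination. Let $G_n(t)\le H_n(t)$ be the age of the newest packet that has arrived at source $n$, whether delivered or not. The gain is
\[
\Delta_n(t):=H_n(t)-G_n(t).
\]
An empty buffer, denoted by $\psi$ in \cite{source}, corresponds to $\Delta_n=0$. The gain of a packet equals $H_n$ in its arrival slot and does not change while the packet waits.

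\noindent\textbf{Average Age of Information (AAoI):}
The objective is $T^{-1}\sum_{t\le T}\sum_n\E H_n(t)$ for large $T$. We write
\[
\mu:=pd,\qquad \Lambda:=\frac N\mu,\qquad m_n:=\frac1{q_n},\qquad m:=\max_n m_n,\qquad q:=\frac1m,\qquad \sigma:=m-\min_n m_n .
\]
Thus $\mu$ is the capacity, $\Lambda$ is the time needed to serve every source once, and $\sigma$ is the spread of the mean inter-arrival times. The sources are \emph{identical} if $\sigma=0$. Their \emph{load} is then $\beta:=Nq/\mu$.

\section{MDP Formulation}
\noindent\textbf{States:} The state $({\bf G}(t),{\bf H}(t))$ is observed after the arrivals of slot $t$.

\noindent\textbf{Actions:} An action is a set of at most $d$ sources with packets. In \cite{source} no channel may idle while a packet is left unscheduled. This does not affect the optimal value, since one can imitate any policy and fill its spare channels without increasing any age.

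\noindent\textbf{Cost:} The cost of slot $t$ is $\sum_nH_n(t)$.

\noindent\textbf{Transition probabilities:} We have $H_n(t+1)=G_n(t)+1$ if source $n$ delivers in slot $t$, and $H_n(t+1)=H_n(t)+1$ otherwise. Independently, $G_n(t+1)=0$ with probability $q_n$, and $G_n(t+1)=G_n(t)+1$ otherwise.

For a given initial state, $V^*_T$ denotes the minimum expected total cost of $T$ slots. The cost of $\pi^\Delta$, with ties broken arbitrarily, is $V^\Delta_T$.

\section{Near Optimal Policy}
Our main result bounds the loss of $\pi^\Delta$ for all values of the parameters. All proofs are in the Appendix.

\begin{theorem}\label{thm1}
{\it There is an absolute constant $C$ such that, for all $N$, $d\le N$, $p$, $q_1,\dots,q_N$ and every initial state,
\[
\limsup_{T\to\infty}\frac{V_T^\Delta}{V_T^*}\ \le\ \min\left\{3,\ 1+C\left(\frac1{\sqrt N}+\frac dN+\frac{pd\,\sigma}{N}\right)\right\}.
\]
In particular, for identical sources and $d=o(N)$, the policy $\pi^\Delta$ is asymptotically optimal, uniformly in $p$ and $q$.}
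\end{theorem}

\noindent\textbf{Remarks:}
For identical sources the proof also gives the value. Up to a relative error $O(N^{-1/2}+d/N)$, the long-run AAoI per source, under both $\pi^\Delta$ and the optimal policy, is
\[
\frac1q\quad\text{if }\beta\le1,\qquad\qquad \frac{N}{2pd}\left(1+\frac1{\beta^2}\right)\quad\text{if }\beta\ge1 .
\]
At a fixed load, the choice of policy matters even when $N$ is large. For example, with $p=d=1$, round robin has AAoI $N/2+1/q+O(1)$ per source. At $\beta=2$ this is asymptotically $8/5$ times the optimum. We have not tried to make $C$ small.

\section{Comparison with the Optimal Policy}
The term $N^{-1/2}$ in Theorem~\ref{thm1} cannot be improved.

\begin{theorem}\label{thm2}
{\it Fix $p$, $d$ and $\beta>0$, and let $q_n=\beta pd/N$ for all $n$.
\begin{enumerate}[(i)]
\item If $\beta>1$, there are $c_1,c_2>0$, depending only on $p,d,\beta$, such that for all large $N$ and every initial state,
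\[
1+\frac{c_1}{\sqrt N}\ \le\ \liminf_{T\to\infty}\frac{V_T^\Delta}{V_T^*}\ \le\ \limsup_{T\to\infty}\frac{V_T^\Delta}{V_T^*}\ \le\ 1+\frac{c_2}{\sqrt N}.
\]
\item If $\beta<1$, then $\limsup_{T}V_T^\Delta/V_T^*=1+O(1/N)$.
\end{enumerate}}
\end{theorem}

\noindent\textbf{Remarks:}
In case (i), $\pi^\Delta$ loses $\Theta(\sqrt N)$ slots of AAoI per source. A waiting packet keeps its priority, so the packets that $\pi^\Delta$ delivers have waited at least of order $\sqrt N$ slots on average. The proof shows that the loss becomes of smaller order if old packets of marginal gain are ignored.

The term involving $\sigma$ cannot be dropped either.

\begin{theorem}\label{thm3}
{\it Let $p=d=1$ and let $N$ be a multiple of $4$. Let half of the sources have $q_n=1$ and the others $q_n=1/N$. Then $\liminf_{T}V_T^\Delta/V_T^*\ge175/173-o(1)$ as $N\to\infty$.}
\end{theorem}

\section{Conclusion}
For many identical sources and $d=o(N)$ channels, the age-difference policy is asymptotically optimal in the long run, at every load and every success probability. With $p$ and $d$ fixed, its relative gap at constant overload is of exact order $N^{-1/2}$. Two questions are not settled here. We have not shown that the term $d/N$ is needed. For arbitrary unequal arrival probabilities, our results only place the worst-case ratio between $175/173$ and $3$.

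\section*{Appendix}

\noindent\textbf{Notation:}
The letter $C$ denotes an absolute constant that may change from line to line. Put
\[
\theta:=\lfloor(\Lambda-m)^+\rfloor,\qquad b:=\sqrt N+d+\mu\sigma,\qquad \Lambda':=\max\{\Lambda,m\}.
\]
Note that $\mu\le d\le b$ and $N\le b^2$. Let $\Delta_n^-(t)$ be the gain left at source $n$ after the transmissions of slot $t$. It is $0$ after a delivery and $\Delta_n(t)$ otherwise. For an integer $z\ge0$ let
\[
M_z(t):=\#\{n:H_n(t)>z\},\qquad Q_z(t):=\#\{n:\Delta_n(t)>z\},\qquad Q^-_z(t):=\#\{n:\Delta^-_n(t)>z\}.
\]
Then
\begin{equation}\label{rec}
Q_z(t+1)=Q_z^-(t)+\xi_z(t),
\end{equation}
where $\xi_z(t)$ counts the arrivals in slot $t+1$ at the sources with $\Delta_n^-(t)\le z<H_n(t+1)$. There are $P_z(t):=M_z(t+1)-Q_z^-(t)$ such sources.

Give each channel an independent success flag in every slot, whether it is used or not. Let $S(s,t)$ count the successes in slots $s,\dots,t-1$. Let $W_z(t)$ count the successes in slot $t$ that do not deliver a packet of gain above $z$. For $t>\Lambda$ put
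\[
\eta(t):=\max_{0\le z\le\Lambda}\big(S(t-z,t)-\mu z\big).
\]
Doob's inequality gives $\E\eta^2\le4N$, so $\E\eta\le2b$. A source with $H_n(t)\le z$ has delivered in the last $z$ slots. Hence, if $m\le\Lambda$ and $z\le\Lambda<t$,
\begin{equation}\label{count}
M_z(t)\ \ge\ N-S(t-z,t)\ \ge\ \mu m-\mu(z-\theta)-\eta(t).
\end{equation}

Take any sequence of horizons $T\to\infty$, and pass to a subsequence on which all the averages below converge. It suffices to prove each bound along this subsequence. Write $\av Y:=\lim T^{-1}\sum_{t\le T}\E Y(t)$ and $J:=\av{\sum_nH_n}$. The values of $J$ under $\pi^\Delta$ and under the optimal policies, which may depend on $T$, are $J^\Delta$ and $J^*$. Finitely many initial slots do not affect these averages.

For a function $f$ of $(G,H)$, let
\[
\R_n[f]:=\av{f(G_n,H_n)\ind{n\text{ delivers}}},\qquad \R:=\sum_n\R_n,\qquad \R[f;E]:=\R[f1_E].
\]
We always have $\R[1]\le\mu$ and $\av{G_n}=m_n-1$.

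\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}:}

\noindent\textbf{A first bound:}
Under $\pi^\Delta$ the expected gain delivered in a slot is at least $p(d/N)\sum_n\Delta_n$. So the drift of $\sum_nH_n$ is at most $N-\sum_n\Delta_n/\Lambda$. Summing over $t$ gives $V_T^*\le V_T^\Delta=O(T)$ and
\begin{equation}\label{crude}
J^\Delta\le\sum_nm_n+N\Lambda .
\end{equation}

\noindent\textbf{Lower bound for any policy:}
Let $\kappa:=m\theta+\theta(\theta-1)/2$ and $L:=\sum_n(\theta+m_n)-\mu\kappa$. Summing \eqref{i1} of Lemma~\ref{lem1} over $n$, with $z=\theta$, gives
\begin{equation}\label{regret}
J=L+\kappa\big(\mu-\R[1]\big)+\R[\ell]+\av{\sum_n(\Delta_n^--\theta)^+},
\end{equation}
where, for a delivery by source $n$,
\[
\ell:=\kappa-m_n\min\{\Delta,\theta\}-\sum_{j=G+1}^H(\theta-j)^+\ \in[0,\kappa].
\]
Every term after $L$ in \eqref{regret} is non-negative. Also $N\ge\mu(\theta+m)$ whenever $\theta\ge1$. Therefore
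\begin{equation}\label{lb}
J^*\ \ge\ L\ \ge\ \sum_nm_n+\mu\,\frac{\theta(\theta+1)}2 .
\end{equation}
By \eqref{i4} we have $\av{M_z}\ge N-\mu z$, so also $J^*\ge\sum_{z\ge0}(N-\mu z)^+\ge N\Lambda/2$. With \eqref{crude} this yields $J^\Delta\le3J^*$, which proves the theorem when $b>N$.

\noindent\textbf{Upper bound for $\pi^\Delta$:}
Split the total gain as
\[
\sum_n\Delta_n=\sum_{z=1}^\theta z\,\#\{n:\Delta_n=z\}+\theta Q_\theta+\sum_n(\Delta_n-\theta)^+ .
\]
By \eqref{i4}, the first term has average at most $\mu\theta(\theta+1)/2$. Using \eqref{lb}, Lemma~\ref{lem5} and then Lemma~\ref{lem4}, we obtain
\begin{equation}\label{ub}
J^\Delta\ \le\ L+C\Lambda'\big(\av{Q_\theta}+d\big)\ \le\ L+C\Lambda' b .
\end{equation}
If $b\le N$ then $\sigma\le\Lambda$, so $N\Lambda'\le\sum_nm_n+N\Lambda\le3J^*$. Hence $J^\Delta\le(1+Cb/N)J^*$. \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}:}
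In this proof constants may depend on $p,d,\beta$. Suppose that a policy always schedules $\min\{d,Q_z\}$ packets of gain above $z$. The increments of $Q_z$ have bounded second moments, because $Nq=\beta\mu$. The average drift of $Q_z^2$ is zero, so \eqref{rec} gives
\begin{equation}\label{quad}
q\av{Q_z(t)\big(\mu m+Q_z(t)-M_z(t+1)\big)}\le C .
\end{equation}
If $\beta<1$, then $\theta=0$ and $q(\mu m-M_0)=\mu(1-\beta)$. Thus $\av{Q_0}\le C$. The first inequality in \eqref{ub} gives $J^\Delta-J^*\le CN$, which proves (ii).

Now let $\beta>1$. Then $m$ and $\theta$ are of order $N$, and $J^*$ is of order $N^2$. The upper bound in (i) is Theorem~\ref{thm1}. For the lower bound we show that
\[
J^\Delta-L\ge cN^{3/2}\quad\text{for some }c>0,\qquad\text{and}\qquad J^*-L\le CN^{1.4}.
\]
For identical sources the loss $\ell$ takes the form
\begin{equation}\label{loss}
\ell=m(\theta-\Delta)^++\sum_{j=1}^G(\theta-j)^++\sum_{j>H}(\theta-j)^+ .
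\end{equation}

\noindent\textbf{The policy $\pi^\Delta$ delivers old packets:}
We omit the subscript $\theta$. Let $w=\lfloor\epsilon N\rfloor\le\theta/2$, where $\epsilon>0$ is a small constant. Use the variables $\xi^\circ(s)$ constructed in the proof of Lemma~\ref{lem2}. Then
\[
Q(t+w)-Q(t)=\sum_{s=t}^{t+w-1}\big(\xi^\circ(s)-S(s,s+1)\big)+\sum_{s=t}^{t+w-1}\big(\xi(s)-\xi^\circ(s)+W(s)\big).
\]
The terms of the first sum are i.i.d.\ and centred. They have variance at least $\mu(1-q)$ and a bounded fourth moment. By H\"older's inequality, this sum has expected absolute value at least $c\sqrt w$.

For the second sum, $\av{|\xi-\xi^\circ|}=q\av{|P-\mu m|}$ and $q\av P=\R[1;\Delta>\theta]\le\mu$. By \eqref{count} and Lemma~\ref{lem4},
\[
\av{|P-\mu m|}\le2\av{(\mu m-P)^+}\le2\av{Q+\eta}\le C\sqrt N .
\]
Also $\av W\le C/\sqrt N$ by \eqref{waste}. So the second sum has average absolute value at most $C\epsilon\sqrt N$. Since $Q(t+w)-Q(t)$ has average zero,
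\[
\av{(Q(t)-Q(t+w))^+}\ge c\sqrt{\epsilon N}-C\epsilon\sqrt N .
\]

At least $(Q(t)-Q(t+w))^+$ of the packets counted in $Q(t)$ are gone by slot $t+w$. On average at most $qw\av Q\le C\epsilon\sqrt N$ of them are overwritten. The others are delivered in slots $t,\dots,t+w-1$. A packet delivered at age $G$ is counted in this way for $\min\{G+1,w\}$ values of $t$. For a small fixed $\epsilon$ and large $N$ we conclude that
\[
\R[\min\{G,w\}]\ge c\sqrt N .
\]
By \eqref{loss}, $\ell\ge(\theta/2)\min\{G,w\}$. Now \eqref{regret} gives $J^\Delta-L\ge cN^{3/2}$.

\noindent\textbf{A better policy:}
Put $x=\lceil N^{0.7}\rceil$, $r=\lceil N^{0.65}\rceil$ and $z=\theta+x$. Let $\pi'$ schedule the $d$ largest gains among the packets with $\Delta>z$ or $G<r$. Its total cost is $O(T)$, by the argument for \eqref{crude} applied to the gains above $z$. Call an event \emph{likely} if it fails with probability $O(N^{-k})$ for every $k$, uniformly in large $t$.

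Call slot $t$ \emph{good} if at least $d$ packets have $\Delta>\theta-x$ and $G<r$. We claim that this is likely. By \eqref{count} and Chernoff bounds, it is likely that at least $\mu(m+x/2)$ sources have $H_n(t-r+1)>\theta-x$. Given this set of sources, the number of them with an arrival in slots $t-r+1,\dots,t$ is binomial, with mean at least
\[
\mu r(1+qx/2)(1-qr/2)\ \ge\ \mu r+cN^{0.35}.
\]
Since $\sqrt r=O(N^{0.325})$, this number is likely to exceed $S(t-r+1,t)+d$. Each such source that did not deliver in slots $t-r+1,\dots,t-1$ holds a packet of the required kind. This proves the claim.

Next we bound $M_z(t)$ from above. Suppose that slots $t-z,\dots,t-1$ are all good. Each success in them is then a delivery. It adds a new source to $\{n:H_n(t)\le z\}$, except in two cases.
\begin{enumerate}[(a)]
\item The packet arrived before slot $t-z$. At most $Q_z(t-z)$ such deliveries have gain above $z$. The others have $G<r$, so there are at most $dr$ of them.
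\item The source had already delivered a packet that arrived in slot $t-z$ or later. The new gain exceeds $\theta-x$. So the earlier packet arrived in $[t-z,t-z+2x)$ and the new one in $(t-2x,t)$. The number of arrivals in the second interval, at sources with an arrival in the first, has mean $O(x^2/N)$. It is likely to be at most $\sqrt N$.
\end{enumerate}
It is also likely that $S(t-z,t)\ge\mu z-N^{0.6}$. Therefore it is likely that
\[
M_z(t)\le\mu m-\mu x/2+Q_z(t-z).
\]
Insert this in \eqref{quad} and use $\av{Q_z(t)Q_z(t+1-z)}\le\av{Q_z^2}$. We get $\av{Q_z}\le C/(qx)\le CN^{0.3}$.

It remains to bound the terms of \eqref{regret}.
\begin{enumerate}[(a)]
\item Since $\kappa=O(N^2)$, the slots that are not good contribute $O(1)$ to $\kappa(\mu-\R[1])+\R[\ell]$. No channel idles in a good slot.
\item Deliveries with $\Delta>z$ have $\ell\le\theta G$. They contribute at most $\theta\av{Q_z}\le CN^{1.3}$.
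\item The other deliveries in good slots have $\theta-x<\Delta\le\theta+x$ and $G<r$, so $\ell\le mx+\theta r+x^2\le CNx$. By \eqref{bal} and \eqref{i4}, their rate is at most $2xq\mu$. They contribute at most $Cx^2$.
\item By \eqref{i4} and Lemma~\ref{lem5}, the last term of \eqref{regret} is at most $\mu x^2+x\av{Q_z}+CN(\av{Q_z}+d)$.
\end{enumerate}
Hence $J^*-L\le CN^{1.4}$. \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}:}
Call the sources with $q_n=1$ fast and the others slow. Let $z=N/2-1$. For $t>N$ at most $z$ sources have $H_n(t)\le z$, so some fast source has gain above $z$. Under $\pi^\Delta$, every delivery therefore has gain above $z$. By \eqref{i2} and \eqref{i3}, $\R_n[1]\le1/(z+m_n)$. So the slow sources have total delivery rate $R\le1/3+o(1)$.

For every integer $y\ge0$, \eqref{i1} gives $\av{H_n}\ge y+m_n-(m_ny+y^2/2)\R_n[1]$. Take $y=N/2$ for the slow sources and $y=3N/4$ for the fast ones. Then
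\[
\frac{J^\Delta}{N^2}\ \ge\ \frac34-\frac58R+\frac38-\frac9{32}(1-R)-o(1)\ \ge\ \frac{175}{240}-o(1).
\]

For comparison, give each slot independently to the slow group with probability $2/5$ and to the fast group otherwise. Use $\pi^\Delta$ within each group. Each group is then a network of $N/2$ identical sources, with success probability $2/5$ or $3/5$. Applying \eqref{ub} to both groups gives
\[
\frac{J^*}{N^2}\ \le\ \frac{41}{80}+\frac5{24}+o(1)\ =\ \frac{173}{240}+o(1).
\]
\eop

\begin{lemma}\label{lem1}
{\it Under any policies with total cost $O(T)$, for all $n$ and all integers $z\ge0$,
\begin{align}
\av{H_n}&=z+m_n-\R_n\Big[m_n\min\{\Delta,z\}+\sum_{j=G+1}^H(z-j)^+\Big]+\av{(\Delta_n^--z)^+},\label{i1}\\
\av{\ind{\Delta_n^->z}}&=1-\R_n\big[\min\{H,z\}-\min\{G,z\}+m_n\ind{\Delta>z}\big],\label{i2}\\
\av{\ind{\Delta_n^->z}}&=\R_n[G;\Delta>z]+q_n\av{(G_n+1)\ind{\Delta_n^->z}}.\label{i3}
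\end{align}
Further, for integers $z\ge1$ and $k\ge0$,
\begin{equation}\label{i4}
\av{\#\{n:H_n=z\}}\le\mu,\qquad \av{\#\{n:\Delta_n=z,\ G_n\ge k\}}\le\mu(1-q)^k .
\end{equation}}
\end{lemma}

\noindent\textbf{Proof:}
An age grows by at most one per slot. So a total cost $O(T)$ forces $\E H_n(T+1)=O(\sqrt T)$, and boundary terms vanish in the averages. For bounded $\phi$, and for $f$ of at most linear growth with $f(0)=0$, we have
\begin{equation}\label{bal}
\av{\phi(H_n)}=\R_n\Big[\sum_{j=G+1}^H\phi(j)\Big],\qquad \av{f(H_n)}=m_n\R_n[f(\Delta)]+\av{f(\Delta_n^-)}.
\end{equation}
The first identity says that $\sum_{j<H_n}\phi(j)$ has zero average drift. The second holds because $\Delta_n(t+1)$ equals $H_n(t+1)$ with probability $q_n$ and equals $\Delta_n^-(t)$ otherwise.

For \eqref{i1}, take $\phi(h)=m_n+(z-h)^+$ and $f(h)=(h-z)^+$, and use $h+\phi(h)=z+m_n+f(h)$. For \eqref{i2}, take $\phi(h)=\ind{h\le z}$ and $f=1-\phi$. Identity \eqref{i3} says that $G_n\ind{\Delta_n>z}$ has zero average drift.

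The choice $\phi(h)=\ind{h=z}$ gives the first part of \eqref{i4}. If $\Delta_n(t)=z$ and $G_n(t)=j$, then $H_n(t-j)=z$, a packet arrived in slot $t-j$, and none has arrived since. Summing $q_n(1-q_n)^j$ over $j\ge k$ gives the second part. \eop

\medskip
For $B>0$, let $\Phi_B$ be the convex function that vanishes on $[B+d,\infty)$ and has derivative
\[
\Phi_B'(y)=-\min\{1,(B+d-y)^+/B\}.
\]
Let $\E_t$ denote expectation given the history up to and including the arrivals of slot $t$.

\begin{lemma}\label{lem2}
{\it Let $m\le\Lambda$ and $0\le z\le\Lambda<t$. Under $\pi^\Delta$,
\begin{multline*}
\E_t\big[\Phi_B(Q_z(t+1))-\Phi_B(Q_z(t))+W_z(t)\big]\\
\le\frac\mu B+q\,\E_t\Big[|\Phi_B'(Q_z^-(t))|\,\min\big\{\mu m,\ \big(\mu(z-\theta)+B+d+\eta(t+1)\big)^+\big\}\Big].
\end{multline*}}
\end{lemma}

\noindent\textbf{Proof:}
We omit $z$ and $t$. Let $\xi^\circ$ be a sum of $\lceil\mu m\rceil$ independent Bernoulli variables with total mean $\mu$. All of them have mean $q$, except that the last may have a smaller mean.

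Couple these variables one by one with the arrivals at the $P$ sources in \eqref{rec}, each of which has arrival probability at least $q$. Then $\xi^\circ$ is independent of everything up to the end of slot $t$. Given that history, $(\xi^\circ-\xi)^+$ has mean at most $q(\mu m-P)^+$. For identical sources, $|\xi-\xi^\circ|$ has mean $q|P-\mu m|$.

Since $\Phi_B$ is convex and non-increasing,
\[
\Phi_B(Q^-+\xi)\le\Phi_B(Q^-+\xi^\circ)+|\Phi_B'(Q^-)|\,(\xi^\circ-\xi)^+ .
\]
Under $\E_t$, the variable $Q^-+\xi^\circ$ has mean $Q+p(d-Q)^+$ and variance at most $2\mu$. Also $\E_tW=p(d-Q)^+$. The function $\Phi_B$ has slope $-1$ below $d$, and $\Phi_B''\le1/B$. Hence
\[
\E_t\Phi_B(Q^-+\xi^\circ)\le\Phi_B(Q)-\E_tW+\mu/B .
\]
Finally, $P\ge0$, and $\mu m-P\le\mu(z-\theta)+\eta(t+1)+Q^-$ by \eqref{count}. The lemma follows because $\Phi_B'(Q^-)=0$ unless $Q^-<B+d$. \eop

\medskip
The next lemma shows that few packets above the threshold stay long in the buffers. For $k\ge1$, let $O_k(t)$ be the number of packets counted in $Q_\theta^-(t)$ whose age is at least $k-1$.

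\begin{lemma}\label{lem3}
{\it Let $m\le\Lambda$. Under $\pi^\Delta$,
\[
\av{Q_\theta^-}\le\R[G;\Delta>\theta]+Cb,\qquad \R[(G-\theta)^+;\Delta>\theta]\le Cb,\qquad \av{O_k}\le Cb\,\frac mk .
\]}
\end{lemma}

\noindent\textbf{Proof:}
Let $I_z:=\av{W_z}=\mu-\R[1;\Delta>z]$. Average Lemma~\ref{lem2} with $B=b$, and use $\mu m\le N$ and $\mu\theta\le N$. This gives
\begin{equation}\label{waste}
mI_\theta\le\frac{\mu m}b+2b+\av\eta\le5b,\qquad
\sum_{z<\theta}I_z\le\frac{\mu\theta}b+\mu\av{\#\{x\ge1:\mu x<2b+\eta\}}\le5b .
\end{equation}
For integers $x$ with $4b/\mu\le x\le\theta$, take $B=\mu x/4$ instead. Then
\begin{equation}\label{deep}
mI_{\theta-x}\le\frac{4N}{\mu x}+\av{(\eta-\mu x/2)^+}\le\frac{6b^2}{\mu x}.
\end{equation}

We next bound $\R[G;\Delta\le\theta]$. Let $x_j=2^j\lceil4b/\mu\rceil$. By \eqref{i4}, the gains in $(\theta-x_0,\theta]$ contribute at most $\mu x_0\le5b$. For the gains in $(\theta-x_{j+1},\theta-x_j]$, use $G\le k+(G-k)^+$ with $k=\lceil2jm\rceil$. By \eqref{deep} and \eqref{i4}, they contribute at most
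\[
kI_{\theta-x_j}+\mu x_j(1-q)^k\ \le\ Cb\big((j+1)2^{-j}+2^je^{-2j}\big).
\]
Summing over $j$ gives $\R[G;\Delta\le\theta]\le Cb$.

Now sum \eqref{i2} over $n$ with $z=\theta$. The expression in brackets is at least $\theta-\min\{G,\theta\}+m-\sigma$ when $\Delta>\theta$. It is at least $\Delta-G$ otherwise. Since $\R[\min\{\Delta,\theta\}]=\mu\theta-\sum_{z<\theta}I_z$, we get
\begin{equation}\label{key}
\av{Q_\theta^-}-\R[\min\{G,\theta\};\Delta>\theta]\ \le\ N-\mu(\theta+m)+\mu\sigma+mI_\theta+\sum_{z<\theta}I_z+\R[G;\Delta\le\theta]\ \le\ Cb .
\end{equation}
This proves the first claim. By \eqref{i3}, the left side of \eqref{key} is at least $\R[(G-\theta)^+;\Delta>\theta]+kq\av{O_k}$. This proves the other two. \eop

\medskip
The following lemma is the contraction argument. A large backlog blocks the gains just above $\theta$ for a time of order $m$. New packets with those gains then grow old, which Lemma~\ref{lem3} allows only rarely.

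\begin{lemma}\label{lem4}
{\it Under $\pi^\Delta$, for all parameters, $\av{Q_\theta}\le Cb$.}
\end{lemma}

\noindent\textbf{Proof:}
Write $Q=Q_\theta$, and fix $\epsilon=1/3000$ and $\delta=\epsilon/64$. Assume first that $m\le\Lambda$. For $k=\lceil m\rceil$ we have $\R[G;\Delta>\theta]\le\mu k+\av{O_k}$. Lemma~\ref{lem3} then gives $\av Q\le C(b+\mu m)$. So we may assume $\mu m\ge2b/\delta$. This implies $m\ge2/\delta$ and $q_n\le2q$ for all $n$.

Put $k=\lfloor\delta m\rfloor$ and $w=\lfloor\epsilon m\rfloor$. Let $x=x(t)$ be the largest integer in $[1,k]$ with
\[
Q_{\theta+x}(t)\ge\mu x+b+d,
\]
and let $x=0$ if there is none.

\noindent\textbf{Step 1 (the backlog is controlled by $x$):}
Follow the packets counted in $Q(t)$ through slots $t,\dots,t+k-1$. Each is overwritten, or is counted in $O_k(t+k-1)$, or is delivered. The expected number overwritten is at most $2\delta Q(t)$.

If $x=k$, the expected number delivered is at most $\mu k=\mu x$. If $x<k$, put $z=\theta+x+1$. The number delivered is then at most $Q_z(t)+\sum_{s=t}^{t+k-1}W_z(s)$, and $Q_z(t)\le\mu x+3b$ by the choice of $x$. Lemma~\ref{lem2} with $B=b$, together with $0\le\Phi_b\le2b$ on $[0,\infty)$, gives
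\[
\E_t\sum_{s=t}^{t+k-1}W_z(s)\le\mu x+Cb+q\,\E_t\sum_{s=t}^{t+k-1}\eta(s+1).
\]
Averaging over $t$ and using Lemma~\ref{lem3}, we get $(1-2\delta)\av Q\le2\mu\av x+Cb$. Hence
\begin{equation}\label{s1}
\av Q\le4\mu\av x+Cb .
\end{equation}

\noindent\textbf{Step 2 (gains up to $\theta+x$ are rarely served):}
Suppose $x\ge1$. Put $z=\theta+x$, $B=\mu x+b$ and $U:=\sum_{s=t}^{t+2w}W_z(s)$. If $x=0$, put $U:=0$. By the choice of $x$, we have $\Phi_B(Q_z(t))=0$.

Since $(\Phi_B')^2\le2\Phi_B/B$, we have $|\Phi_B'|\le\epsilon+\Phi_B/(2\epsilon B)$. Also $\E_s|\Phi_B'(Q_z^-(s))|\le|\Phi_B'(Q_z(s))|+\mu/B$, and $\mu x+B+d\le2B$. So the right side in Lemma~\ref{lem2}, at a slot $s\ge t$, is at most
\[
\frac q\epsilon\,\Phi_B(Q_z(s))+2\epsilon qB+\frac\mu b+2q\mu+q\,\E_s\eta(s+1).
\]
Iterate this over the $2w+1\le3\epsilon m$ slots, noting that $(1+q/\epsilon)^{2w+1}\le e^3$. Averaging over $t$ gives
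\begin{equation}\label{s2}
\av U\le6e^3\epsilon^2\mu\av x+Cb .
\end{equation}

\noindent\textbf{Step 3 (such gains keep arriving):}
With $z=\theta+x$, let
\[
A:=\sum_{s=t+1}^{t+w}\#\{n:\theta<H_n(s)\le z\}.
\]
Consider a pair $(n,s)$ counted in $A$. With conditional probability at least $q(1-4\epsilon)\ge q/2$, source $n$ has an arrival in slot $s$ and no further arrival up to slot $t+2w$. The packet has gain in $(\theta,z]$. It is counted in $U$ if it is delivered by slot $t+2w$, and in $O_w(t+2w)$ otherwise. By Lemma~\ref{lem3},
\begin{equation}\label{s3}
q\av A\le2\av U+Cb .
\end{equation}

To bound $A$ from below, let $\chi(h)=\min\{(h-\theta-1)^+,x\}$. Over slots $t+1,\dots,t+w$, ageing raises $\sum_n\chi(H_n)$ by exactly $A$. No delivery raises this sum. A delivery with gain above $z$ lowers it by at least $x-(G-\theta)^+$. The sum starts at no more than $xM_\theta(t+1)$ and ends at no less than $xM_z(t+w+1)$. By \eqref{count},
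\[
A\ge x\Big[S(t+1,t+w+1)-U-\mu x-\eta(t+w+1)-\big(M_\theta(t+1)-\mu m\big)^+\Big]-\sum(G-\theta)^+ ,
\]
where the last sum is over the deliveries in these slots with gain above $\theta$.

By \eqref{bal}, $\av{M_\theta}\le\mu m+\av Q$. By \eqref{count}, $M_\theta\ge\mu m-\eta$. So $\av{(M_\theta-\mu m)^+}\le\av Q+2b$. Now multiply the bound on $A$ by $q$ and average it. The value of $x$ is known in slot $t$, and $qx\le\delta$ and $qw-\delta\ge\epsilon/4$. Lemma~\ref{lem3} bounds the last sum. We obtain
\begin{equation}\label{s4}
q\av A\ge\frac\epsilon4\,\mu\av x-\av U-\delta\av Q-Cb .
\end{equation}

\noindent\textbf{Step 4 (conclusion):}
Combine \eqref{s2}, \eqref{s3} and \eqref{s4}. Since $18e^3\epsilon\le1/8$,
\[
\mu\av x\le\frac{8\delta}\epsilon\av Q+Cb=\frac18\av Q+Cb .
\]
With \eqref{s1} this gives $\av Q\le\frac12\av Q+Cb$, which proves the lemma when $m\le\Lambda$.

Finally, let $m>\Lambda$. Then $\theta=0$, and $Q_0$ is the number of non-empty buffers. Raise every arrival probability to $1/m'$, where $m'=\min\{\Lambda,m-\sigma\}$. This can only increase $Q_0$ stochastically, because the service step and the arrival step of the new chain are both monotone in $Q_0$.

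The new network has identical sources with $m'\le\Lambda$. Its threshold is $\theta'=\lfloor\Lambda-m'\rfloor\le\sigma$. By \eqref{i4} and the case already proved, it satisfies $\av{Q_0}\le\mu\theta'+\av{Q_{\theta'}}\le Cb$. \eop

\begin{lemma}\label{lem5}
{\it Let $z\ge0$. Suppose that in every slot the policy schedules the $\min\{d,Q_z\}$ largest gains above $z$. Then
\[
\av{\sum_n(\Delta_n-z)^+}\le C\Lambda'\big(\av{Q_z}+d\big).
\]}
\end{lemma}

\noindent\textbf{Proof:}
Let $a=\lceil16\Lambda'\rceil$, and call a gain \emph{large} if it exceeds $z+2a$. Put
\[
\Xi(t):=\sum_iq_i\ind{G_i(t)\ge a},\qquad \tilde Q(t):=Q_z(t)+N\ind{\Xi(t)>\mu/4}.
\]
For $t>a$ we have $\E\Xi\le\sum_iq_ie^{-q_ia}\le N/a\le\mu/16$. Similarly, $\mathrm{Var}\,\Xi\le N/a^2\le\mu^2/N$. Chebyshev's inequality gives $\langle\tilde Q\rangle\le\av{Q_z}+C$.

\noindent\textbf{Waiting time of a large gain:}
Suppose that $\Delta_n(t)$ is large. Let $\tau$ be the number of slots from $t$ up to and including the next delivery of $n$, truncated at an arbitrary constant. In each of these slots, either $n$ is scheduled or all channels carry large gains of other sources. If $D$ counts the large gains delivered by other sources, then $\E_t\tau\le1/p+\E_tD/\mu$.

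Each source delivers at most $2+\tau/(2a)$ large gains, since the arrival times of these packets are more than $2a$ apart. So $D\le\mu\tau/4$ if $\tau>a$. If $\tau\le a$, each source delivers at most two. In that case a source with $\Delta_i(t)\le z$ can deliver one only if $G_i(t)\ge a$, and it needs a new arrival for each.

When $\Xi(t)\le\mu/4$, Wald's identity bounds the expected number of these arrivals by $\mu\E_t\tau/4$. In all cases, $\E_tD\le2\tilde Q(t)+\mu\E_t\tau/2$. Removing the truncation, we get
\begin{equation}\label{wait}
\E_t\tau\le\frac{2d+4\tilde Q(t)}\mu\le10\Lambda .
\end{equation}

\noindent\textbf{Summation over spells:}
A \emph{spell} of source $n$ starts with an arrival that takes its gain above $z$, and ends with its next delivery. During a spell, $\Delta_n-z$ is at most its initial value plus the time elapsed. We bound the resulting contributions in turn.

From any slot of a spell, the first arrival after $2a$ further slots makes the gain large, unless the spell has ended. By \eqref{wait}, the expected remaining length of the spell is at most $2a+m+10\Lambda\le C\Lambda'$. Over a spell, the sum of the elapsed times equals the sum of the remaining times. So the elapsed times contribute at most $C\Lambda'\av{Q_z}$.

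Initial values not exceeding $2a$ contribute at most $2a\av{Q_z}$.

Now consider a spell that starts in slot $t$ with a large gain. Its initial value is at most $G_n(t-1)+1$, and its expected length is bounded by \eqref{wait}. Forcing an arrival at source $n$ in slot $t$ raises $\tilde Q(t)$ by at most one. These initial values therefore contribute at most
\[
\frac1\mu\av{Z(t)\big(2d+4+4\tilde Q(t)\big)},\qquad\text{where } Z(t):=\sum_nq_n\big(G_n(t-1)+1\big).
\]
As $t\to\infty$, the mean of $Z(t)$ tends to $N$ and its variance to a value at most $N$. Hence $\av{(Z-2N)^+}\le1$. Since $\tilde Q\le2N$, we get $\langle Z\tilde Q\rangle\le2N\langle\tilde Q\rangle+2N$. So this last contribution is at most $C\Lambda(\av{Q_z}+d)$. \eop

\end{document}
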